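# Responsibility for Datalog Queries with Finite Templates: Hardness Beyond Undirected Connectivity and a Weighted Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of causal responsibility for Boolean Datalog queries whose negation is a finite-domain constraint satisfaction problem, on instances that may contain exogenous tuples. The class includes connected tree-shaped monadic programs and Boolean two-way regular path queries. We prove that responsibility is NP-complete unless the query is equivalent to the disjunction of a union of conjunctive queries and an undirected connectivity query. The reductions use deletion weights only on unary predicates, so without such predicates the result holds for the usual, unweighted problem. For templates with a majority operation, which cover all Boolean two-way regular path queries, we obtain a decidable trichotomy for the weighted problem: it is in polynomial time, equivalent to undirected Network Diversion, or NP-complete.

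---

A tuple is an *actual cause* for a query answer if some other tuples, forming a *contingency set*, can be deleted so that the answer survives but now depends on that tuple. The smaller the contingency set, the greater the tuple's *responsibility*. Meliou et al. (2010) brought these notions to databases, following Chockler and Halpern (2004), and asked for which queries responsibility can be computed efficiently. For self-join-free conjunctive queries the answer is known under set semantics (Freire et al., 2015) and bag semantics (Makhija and Gatterbauer, 2023).

Salimi and Bertossi (2015) extended causality to recursive Datalog, and related it to abduction and delete-propagation. They showed that recognizing causes is NP-complete for some programs. Bertossi and Salimi (2017) showed the same for responsibility, and Thapa and Staab (2026) described both notions through minimal supports. These results do not say *which* recursive queries are hard. That is our subject.

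Related problems are better understood. Khalil and Kimelfeld (2023) prove hardness of recognizing tuples with non-zero Shapley value, that is, causes, for infinite one-way path queries with given endpoints. Amarilli and Ceylan (2022) prove that probabilistic evaluation is hard for all unbounded homomorphism-closed queries on graphs. The closest work concerns *resilience*, the least cost of making a query false. Bodirsky et al. (2024) classify its weighted version for two-way path queries, by viewing it as a valued constraint problem and applying a theorem of Thapper and Živný (2016). We borrow their viewpoint.

For a non-recursive query, responsibility reduces to resilience: one tries each witness for the answer and protects it from deletion. A recursive query may have exponentially many witnesses. We show that, for queries with a finite template, choosing among them is NP-hard whenever the recursion goes beyond undirected connectivity. For undirected reachability itself, responsibility is the *Network Diversion* problem, introduced for directed graphs by Curet (2001). Bentert et al. (2025) pose its undirected complexity as an open question. Our results do not depend on the answer.

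Our results concern Boolean Datalog queries with a finite template, on instances with exogenous tuples:

1. Responsibility is NP-complete unless the query is equivalent to the disjunction of a union of conjunctive queries (UCQ) and an undirected connectivity query. Weights are needed only on tuples of unary predicates.

2. If the template has a majority operation, as it does for two-way regular path queries, then:

   (a) The same hardness holds unless the query splits, over disjoint sets of predicates, into a UCQ and a connectivity query of a simple form.

   (b) Weighted responsibility is in polynomial time, equivalent to undirected Network Diversion, or NP-complete. Which case applies is decidable.

3. Unweighted responsibility is NP-complete for every unbounded Boolean one-way regular path query.

## 1 PRELIMINARIES AND RESPONSIBILITY PROBLEMS

Schemas are finite, and their predicates have positive arity. Queries are Boolean, fixed, and expressible in Datalog. A *model* of $Q$ is an instance in which $Q$ is true. A query is *bounded* if it is equivalent to a UCQ.

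### 1.1 RESPONSIBILITY AND RESILIENCE

An instance $D$ is partitioned into endogenous tuples $D^n$, which may be deleted, and exogenous tuples $D^x$, which may not. Each endogenous tuple has a positive integer weight, written in unary.

**Definition 1.1.** A *contingency set* for $\tau\in D^n$ is a set $\Gamma\subseteq D^n\setminus\{\tau\}$ such that $Q$ is true in $D\setminus\Gamma$ and false in $D\setminus(\Gamma\cup\{\tau\})$. Let $\mathit{cont}(D,\tau)$ be the least weight of such a set, or $\infty$ if there is none. The *responsibility* of $\tau$ is $1/(1+\mathit{cont}(D,\tau))$.

The problem $\mathcal{RDP}^w(Q)$ asks, given $(D,\tau,k)$, whether $\mathit{cont}(D,\tau)\le k$. Its restriction to unit weights is $\mathcal{RDP}(Q)$. □

Both problems are in NP. We call $Q$ **hard** if $\mathcal{RDP}^w(Q)$ is NP-hard already when all endogenous tuples of non-unary predicates have weight 1. On a schema without unary predicates, this says that $\mathcal{RDP}(Q)$ is NP-complete.

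The *resilience* $\mathit{res}(D)$ is the least weight of a set of endogenous tuples whose deletion makes $Q$ false. Directly from the definitions,

$$\mathit{cont}(D,\tau)=\min_W\ \mathit{res}\big(D\setminus\{\tau\}\text{ with }W\setminus\{\tau\}\text{ made exogenous}\big),\tag{1}$$

where $W$ ranges over the minimal models with $\tau\in W\subseteq D$.

*Network Diversion* (ND) takes an undirected multigraph, vertices $s\ne t$, an edge $e$ and a bound $k$. It asks whether at most $k$ edges can be deleted so that $s$ and $t$ remain connected, but only through $e$. Unary weights and undeletable edges can be simulated by parallel edges.

### 1.2 QUERIES WITH FINITE TEMPLATES

**Definition 1.2.** A finite non-empty structure $B$ is a *template* for $Q$ if $Q$ is false in exactly those instances that have a homomorphism to $B$. It is a *majority template* if its relations are preserved by an operation $m$ with $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$. □

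The following examples are standard (Feder and Vardi, 1998; Bodirsky et al., 2024).

**Example 1.1.** Consider a guarded program in which each rule body has one extensional atom, whose arguments are distinct variables, and any number of unary intensional atoms. Heads are unary or the goal $\mathit{ans}$. As elements of $B$ take the sets of unary intensional predicates. Put a tuple in $R$ if it satisfies all rules guarded by $R$, with $\mathit{ans}$ false. Then $B$ is a template. With auxiliary predicates, this covers every constant-free monadic program whose rule bodies have trees as incidence graphs. □

**Example 1.2.** A *two-way regular path query* (2RPQ) is given by a regular language of non-empty words over binary predicates $r$ and their inverses $r^-$. It is true if some walk spells a word of the language. It is *one-way* if it uses no inverses.

Fix an automaton for the language, without empty transitions. Let $B$ consist of the sets of states that contain all initial states and no final state. Put $(X,Y)\in r$ if the $r$-successors of $X$ lie in $Y$ and the $r^-$-successors of $Y$ lie in $X$. This is a template. Union and intersection preserve its relations, so it is a majority template. □

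**Lemma 1.1.** *If $Q$ has a finite template, then computing $\mathit{res}$ reduces to computing $\mathit{cont}$, with no change of weights.*

*Proof.* If $Q$ has no model, resilience is zero. Otherwise add to $D$ a disjoint minimal model, exogenous except for one tuple $\tau$. A disjoint union maps to $B$ exactly when both parts do. So the least weight of a contingency set for $\tau$ is $\mathit{res}(D)$. □

### 1.3 CONNECTIVITY QUERIES AND THE MAIN RESULTS

**Definition 1.3.** Fix a finite set $P$ of *ports*. The *nodes* of $D$ are the pairs $(c,\alpha)$ of an element and a port. An *edge predicate* $R$ comes with two positions $i\ne j$ and two ports $\alpha,\beta$. Its tuple $R(\bar c)$ is an undirected edge between $(c_i,\alpha)$ and $(c_j,\beta)$.

(a) The *type* of an element is the set of pairs $(R,i)$ such that the element occurs at position $i$ of an $R$-tuple. A *connectivity query* specifies some edge predicates and, for each type $T$, an undirected graph $L_T$ on $P\cup\{s,t\}$, increasing with $T$. Given $D$, take its edge tuples, and place a copy of $L_T$ on the nodes of each element of type $T$. All copies share $s$ and $t$. The query is true if $s$ and $t$ are connected.

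(b) In a *simple connectivity query*, every predicate is an edge predicate or a *mark*. A mark $R$ has one position $i$ and one port $\alpha$, and $R(\bar c)$ sits on the node $(c_i,\alpha)$. Each mark is a *source*, a *sink*, or neither. Some pairs of distinct marks *conflict*. The query is true if a node carries conflicting marks, or if a path, possibly of length zero, joins a source to a sink.

(c) A query *splits* if it is equivalent to $Q_1\vee Q_2$, where $Q_1$ is a simple connectivity query, $Q_2$ is a UCQ, and their schemas are disjoint. □

**Theorem 1.2.** *Let $Q$ be a Boolean Datalog query with a finite template. If $Q$ is not equivalent to the disjunction of a UCQ and a connectivity query, then $Q$ is hard.*

**Theorem 1.3.** *Let $Q$ be a Boolean Datalog query with a majority template.*

*(a) If $Q$ does not split, then it is hard.*

*(b) If $Q$ is unbounded and splits as $Q_1\vee Q_2$, then ND reduces to $\mathcal{RDP}(Q)$. Conversely, $\mathcal{RDP}(Q)$ is solvable in polynomial time with oracles for ND and $\mathcal{RDP}(Q_2)$. The same holds with $\mathcal{RDP}^w$ in place of $\mathcal{RDP}$.*

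The trichotomy is derived from Theorem 1.3 in Section 4.3.

## 2 SOURCES OF HARDNESS

We may assume that the template $B$ is a *core*, meaning that all its endomorphisms are automorphisms. Passing to the core preserves $Q$ and the existence of a majority operation.

### 2.1 FORMULAS AND GADGETS

*Atoms* may contain variables and elements of $B$. A *formula* is an existentially quantified conjunction of atoms, **without equality**. A relation is *definable* if a formula defines it in $B$.

A *section* of $R$ at position $i$ is a set $\{a: R(b_1,\dots,b_{i-1},a,b_{i+1},\dots,b_r)\}$. The *pins* of $b$ are the atoms of this form that $b$ satisfies. Together they define $\{b\}$. Indeed, suppose $b'\ne b$ satisfied them all. Then we could replace $b$ by $b'$ in any tuple, one occurrence at a time, and obtain a non-injective endomorphism. The pins of a tuple are those of its coordinates.

A *gadget* is a finite set of atoms, each exogenous or weighted. Weights above 1 are allowed only on atoms with a single variable occurrence. A formula is included in a gadget by giving it fresh quantified variables. Coinciding atoms are merged: the result is exogenous if one of them is, and otherwise their weights are added. A *labeling* maps the variables to $B$. Its *cost* is the weight of the violated atoms, and is infinite if an exogenous atom is violated.

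To turn a gadget into an instance, regard its variables as new elements and add an exogenous copy of $B$. As $B$ is a core, homomorphisms may be assumed to fix this copy. An atom of weight $w>1$ over a non-unary predicate contains a constant. Replace it by $w$ atoms of weight 1, in each of which that constant is replaced by a fresh variable, exogenously pinned to it. The instance now has the form required by the definition of *hard*.

Resilience is then the least cost of a labeling. Now distinguish an atom $\tau$ of weight 1, and leave it out of all costs. A labeling $h$ is *blocked* if no labeling satisfies $\tau$ together with all the atoms that $h$ satisfies. Then

$$\mathit{cont}(D,\tau)=\text{the least cost of a blocked labeling}.\tag{2}$$

For one inequality, the atoms other than $\tau$ that a blocked labeling violates form a contingency set. For the other, if $\Gamma$ is a contingency set, any labeling satisfying $D\setminus(\Gamma\cup\{\tau\})$ is blocked.

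Distinct $p,q\in B^r$ form a *tie* if they are exactly the values of $\bar z$ in the minimum-cost labelings of some gadget. The next lemma adapts an idea of Thapper and Živný (2016).

**Lemma 2.1.** *Let $W\subseteq B^r$ be definable, and let $W'$ be any non-empty proper subset of $W$. Some element of $W'$ forms a tie with some element of $W\setminus W'$, through a gadget whose weighted atoms are pins on $\bar z$.*

*Proof.* Make a formula for $W$ exogenous, and consider positive weightings of all pins on $\bar z$. The cost of $u\in W$ is the scalar product of the weight vector with the 0/1 vector of pins that $u$ violates. These 0/1 vectors are distinct. Each $u$ is the unique minimizer when its own pins are heavy and the others are light. Take such weight vectors for a point of $W'$ and a point of $W\setminus W'$.

Three distinct 0/1 vectors are affinely independent. So the weightings under which three points have equal cost lie in finitely many subspaces of codimension two. After a small rational perturbation, the segment between our two weight vectors avoids these subspaces. Along the segment, the minimum cost is piecewise linear with rational breakpoints. At some breakpoint there is one minimizer in $W'$, one outside, and no third. Scale these weights to integers. □

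### 2.2 THE MAIN REDUCTION

**Definition 2.1.** A *channel* is a set $I\subseteq B^k$ with an equivalence relation $\approx$ that has at least two classes and is defined by a formula $\lambda(\bar x,\bar y)$ in $2k$ distinct free variables. □

The set $I$ and its classes are definable. Restricting to a definable subset that meets at least two classes gives a *subchannel*. Because equality is forbidden, a copy of $\lambda$ is a link that can be broken by deleting tuples.

**Definition 2.2.** Take a channel, one of its classes $Z$, a tie $\{p,q\}$ as in Lemma 2.1, and a gadget $K$ with disjoint tuples of variables $\bar x,\bar z$ and possibly others. For $u\in\{p,q\}$, let $c_0(u)$ be the least cost of $K$ with $\bar z=u$ and $\bar x\in Z$. Let $c_1(u)$ be the least cost with $\bar z=u$ and $\bar x\in I\setminus Z$. Assume $c_0(u)$ is finite, and put $d(u)=c_1(u)-c_0(u)$. These data form a *switch* if:

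(S1) Every finite-cost labeling with $\bar z\in\{p,q\}$ and $\bar x\in I\setminus Z$ can be changed, keeping $\bar z$, so that $\bar x\in Z$ and every satisfied atom stays satisfied.

(S2) $d(p)\ne d(q)$. □

We will force a witness through a series of binary choices, as Duan and Xu (2014) do for connectivity-preserving vertex cuts. Condition (S2) lets distant choices affect each other's cost. Condition (S1) ensures that the gadgets doing this give the witness no shortcut.

**Proposition 2.2.** *If there is a switch, then $Q$ is hard.*

*Proof.* By (S1), $d(u)\ge0$. Name the tie so that $d:=d(p)<d(q)$. Let $Y\ne Z$ be a class in which $c_1(p)$ is attained.

*The coupling.* Join two copies of $K$, on $\bar x$ and $\bar x'$, by sharing only $\bar z$. Some pin holds at $p$ and fails at $q$, and some pin does the opposite. Add one of them, if necessary, with a suitable weight. Choose the weight so that, for $\bar x,\bar x'\in Z$, the least cost is some $C$ at $\bar z=q$ and $C+1$ at $\bar z=p$. Call the result $J$.

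Suppose $\bar z\in\{p,q\}$, and exactly $j$ of $\bar x,\bar x'$ lie outside $Z$. Since $d(q)\ge d+1$, the least cost of $J$ is

$$C,\qquad C+1+d,\qquad C+1+2d\qquad\text{for } j=0,1,2.\tag{3}$$

These costs are attained with the tuples outside $Z$ lying in $Y$.

*The distinguished tuple.* Choose $b\in Z$, and impose its pins on $I$ one at a time. Let $\tau$ be the first pin after which no element of $Y$ remains. Let $\theta$ be the conjunction of the earlier pins.

*The instance.* We reduce from Max-Cut. Take a graph on $\{1,\dots,N\}$ without isolated vertices, and a target $\kappa$. Repeat each edge $M=2N|\lambda|+1$ times, where $|\lambda|$ is the number of atoms of $\lambda$. Let $E$ be the resulting multiset of edges.

Create tuples of variables called *hubs*, $\bar x_0,\dots,\bar x_N$. Create a *junction* $\bar x_{v,\varepsilon,e}$ for each vertex $v$, each $\varepsilon\in\{0,1\}$ and each $e\in E$ incident with $v$. Constrain hubs and junctions exogenously to $I$. Then add the following.

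- *Route* $(v,\varepsilon)$ goes from hub $v-1$, through all the junctions $\bar x_{v,\varepsilon,e}$, to hub $v$. Consecutive tuples are linked by a copy of $\lambda$ with unit weights. Atoms whose variables all belong to one end hold throughout $I$, and are omitted.
- Hub $N$ is exogenously constrained to $Y$. Hub $0$ receives $\theta$ exogenously, and the atom $\tau$.
- For each $e=\{v,v'\}\in E$ and each $\varepsilon$, put a copy of $J$ on $\bar x_{v,\varepsilon,e}$ and $\bar x_{v',1-\varepsilon,e}$.
- On the $\bar z$ of each copy of $J$, put the tie gadget, with its weights multiplied by $|E|(2C+2d+2)+M$.

Let $k_0$ be the sum of the minimum costs of the tie gadgets. The budget is

$$k=k_0+|E|(2C+2d+2)-M\kappa+M-1.$$

The construction is polynomial. Every labeling within budget has all its $\bar z$ in $\{p,q\}$.

*From a cut to a blocked labeling.* A bipartition chooses one route for each vertex. Label the hubs and chosen junctions in $Y$, with hub $0$ satisfying $\theta$. Label the other junctions in $Z$. By (3), this can be done so that the two copies of $J$ for an edge cost $2C+2d+1$ if the edge is cut, and $2C+2d+2$ otherwise. All links can be satisfied except the two end links of each unchosen route, which cost less than $M$ in total. So a cut of at least $\kappa$ original edges gives cost at most $k$.

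This labeling is blocked. The satisfied links on the chosen routes force hub $0$ into $Y$, where $\theta\wedge\tau$ fails.

*From a blocked labeling to a cut.* Let $h$ be blocked and within budget. We claim that each vertex has a route all of whose junctions are labeled outside $Z$.

Suppose instead that both routes of $v$ contain a junction labeled in $Z$. Pick one on each route. Let $U$ consist of all hubs and junctions that precede these two, including all junctions of earlier vertices. Relabel the hubs in $U$ by $b$. Move the junctions in $U$ into $Z$ using (S1). These moves are independent, since each junction belongs to one copy of $K$ and no $\bar z$ changes.

Every link with an end in $U$ now has both ends in $Z$. Choose its quantified variables so as to satisfy it, and do the same for the formulas for $I$. The new labeling satisfies $\tau$ and everything that $h$ satisfied. This contradiction proves the claim.

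Choose such a route for each vertex. The costs in (3) increase with $j$. So, if the resulting bipartition cuts $\kappa'$ original edges, $h$ costs at least $k_0+|E|(2C+2d+2)-M\kappa'$. Hence $\kappa'\ge\kappa$. By (2), the reduction is correct. □

### 2.3 CONSEQUENCES FOR CHANNELS

Fix a channel and a formula $\varphi(\bar x,\bar z)$. Its *fibres* are the sets $\varphi[u]=\{a\in I:\varphi(a,u)\}$.

A *pattern* is an atom in which each position holds either a variable of $\bar x$ or a variable of $\bar z$ that occurs nowhere else. A pattern is *sharp* if some fibre is non-empty and every fibre lies within one class. It is *separating* if, moreover, two non-empty fibres lie in different classes.

Part (a) below is a form of the rectangularity familiar from Mal'tsev constraints.

**Lemma 2.3.** *Suppose that $Q$ is not hard.*

*(a) If a formula has a non-empty fibre within a class $Z$, then none of its fibres meets both $Z$ and $I\setminus Z$.*

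*(b) A sharp pattern has no empty fibre. It has exactly two distinct fibres if it is separating, and one otherwise.*

*(c) Every channel has a subchannel with a separating pattern.*

*(d) If a channel has $I=B$ and two classes, then $x\not\approx y$ is not definable.*

*Proof.* (a) Suppose otherwise. The set of $u$ whose fibre meets $Z$ is definable. Within it, Lemma 2.1 gives a tie with $\varphi[q]\subseteq Z$ and $\varphi[p]\not\subseteq Z$. Let $K$ be $\varphi$, made exogenous. Both fibres meet $Z$, which gives (S1). Also $d(p)=0$ and $d(q)=\infty$. This is a switch, contrary to Proposition 2.2.

(b) We first exclude a tie with $\varphi[p],\varphi[q]\subseteq Z$ and some $b\in\varphi[q]\setminus\varphi[p]$. Given one, let $K$ consist of $\varphi$ and the pins of $b$, all of weight 1. Outside $Z$ the atom $\varphi$ fails for both $p$ and $q$. Hence $c_1(p)=c_1(q)<\infty$, and moving $\bar x$ to $b$ gives (S1). Since $c_0(q)=0<c_0(p)$, this is a switch.

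If some fibre were empty, Lemma 2.1 would give such a tie between an empty and a non-empty fibre. If two fibres in $Z$ differed on an element $b$, it would give such a tie among the $u$ whose fibres meet $Z$. So the distinct fibres $F_1,\dots,F_\ell$ are non-empty and lie in different classes.

Their union is definable. For $\bar x,\bar y$ in this union, take a fresh $\bar z$, an exogenous $\varphi(\bar x,\bar z)$, and a copy of $\varphi(\bar y,\bar z)$ of weight 1. This *comparison gadget* costs 0 if $\bar x\approx\bar y$, and 1 otherwise.

Suppose $\ell\ge3$. Put a comparison gadget on each edge of a graph, and pin three terminals into different classes. Resilience then equals the minimum size of a three-terminal cut, which is NP-hard to compute (Dahlhaus et al., 1994). By Lemma 1.1, $Q$ would be hard.

(c) Pass to an inclusion-minimal subchannel. Every definable proper subset of $I$ now lies within a class. Choose $a\not\approx b$ in $I$, and satisfying assignments for $\lambda(a,a)$ and $\lambda(b,b)$. In the first assignment, changing $\bar x$ to $b$ falsifies some atom. Make this atom a pattern by giving a private variable to every position not occupied by $\bar x$.

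One fibre of the pattern contains $a$ but not $b$, so it lies within a class. By (a), no fibre equals $I$, so the pattern is sharp. The second assignment gives a fibre containing $b$.

(d) By (c) and (b), there is a comparison gadget on a definable set that meets both classes. Take a variable $x_v$ in this set for each vertex of a graph. For each edge $\{v,v'\}$, take a fresh $y$ in the set, require $y\not\approx x_v$ exogenously, and compare $y$ with $x_{v'}$. Resilience is the least number of uncut edges. By Lemma 1.1, $Q$ would be hard. □

## 3 RESPONSIBILITY AND UNDIRECTED CONNECTIVITY

In this section we assume that $Q$ is not hard, and prove Theorem 1.2.

### 3.1 PORTS AND EDGES

Consider the surjections $\alpha:B\to\{0,1\}$ for which $\alpha(x)=\alpha(y)$ is definable. Call $\alpha$ and $\beta$ *related* if $\alpha(x)=\beta(y)$ is definable. This is an equivalence relation, compatible with complementation. By Lemma 2.3(d), $\alpha$ is never related to $1-\alpha$.

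Select one equivalence class from each complementary pair. The members of the selected classes are the *ports*, and form the set $P$. Each port gives a two-class channel on $B$. We have:

> (O) If ports $\alpha,\beta$ are applied to two coordinates of a definable relation, possibly the same coordinate, the set of value pairs is not $\{(0,1),(1,0)\}$.

Otherwise, composing with the formulas for the two channels would relate $\alpha$ to $1-\beta$.

Call $R$ an *edge predicate* if, in $B$, $R(\bar x)$ is equivalent to $\alpha(x_i)=\beta(x_j)$ for some positions $i\ne j$ and ports $\alpha,\beta$.

**Lemma 3.1.** *(a) If $R$ has a separating pattern on some channel, then it is an edge predicate.*

*(b) If a non-empty section of $R$ at $i$ lies within a class of a port, then $R$ is an edge predicate or depends only on position $i$.*

*Proof.* (a) By Lemma 2.3(b), the pattern $\varphi$ has exactly two fibres, $F_0$ and $F_1$. Let $z$ be any variable of $\bar z$ on which the fibre depends, and let $i$ be its position. Fix the rest of $\bar z$ so that both fibres occur as $z$ varies, and let $\alpha(z)$ be the index of the fibre. The formula

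$$\exists\bar x\,\bar y\ \big(\varphi(\bar x,z)\wedge\lambda(\bar x,\bar y)\wedge\varphi(\bar y,z')\big)$$

defines $\alpha(z)=\alpha(z')$. So $\alpha$ is a port, after exchanging the indices if necessary. Fixing $\bar x$ in $F_0$ or $F_1$ shows that both classes of $\alpha$ are sections of $R$ at $i$.

Now take the channel of $\alpha$, and the pattern with $x$ at position $i$ and private variables elsewhere. By Lemma 2.3(a), it is separating. By Lemma 2.3(b), every section of $R$ at $i$ is a class of $\alpha$. Repeating the argument for this new pattern gives the same conclusion, with some port, at every other position on which $R$ depends. There is at least one such other position.

Thus membership in $R$ is a function of at least two port values, at distinct positions, and changes whenever one of them changes. In other words, $R$ is a parity equation. If it had three or more terms, we could fix all but two of them so as to contradict (O). So it has two terms, and by (O) it is an equality.

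(b) The pattern with $x$ at position $i$ is sharp by Lemma 2.3(a). If it is separating, apply (a). Otherwise all sections at $i$ are equal. □

### 3.2 CHOOSING PORT VALUES AT AN ELEMENT

Write $v(a)\in\{0,1\}^P$ for the vector of port values of $a\in B$. For a type $T$, let $B_T$ be the set of elements of $B$ that belong, for every $(R,i)\in T$, to the $i$-th projection of $R$. An *equation* equates two members of $P\cup\{0,1\}$.

**Lemma 3.2.** *Let $X$ be a non-empty intersection of sections of non-edge predicates. Let $T$ be the set of pairs $(R,i)$ from which these sections come. If $\chi\in\{0,1\}^P$ satisfies all equations valid on $B_T$, then $\chi\in v(X)$.*

*Proof.* For a non-empty definable $A\subseteq B$ and a vector $\xi\notin v(A)$, an *obstacle* is a minimal set $L$ of ports such that no element of $A$ agrees with $\xi$ on $L$. An obstacle is non-empty.

*Step 1: $\xi$ violates an equation valid on $A$.* This is clear if $|L|=1$. Otherwise take distinct $\alpha,\beta\in L$, and let $A'$ consist of the elements of $A$ that agree with $\xi$ on the rest of $L$. On $A'$, the pair $(\alpha,\beta)$ takes the values $(1-\xi_\alpha,\xi_\beta)$ and $(\xi_\alpha,1-\xi_\beta)$, but not $(\xi_\alpha,\xi_\beta)$. The fourth value is excluded by Lemma 2.3(a), applied on the channel of $\alpha$ to the formula $x\in A'\wedge\beta(x)=\beta(z)$.

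By (O), $\xi_\alpha\ne\xi_\beta$. This holds for every pair in $L$, so $|L|=2$. Hence $A'=A$, and $\alpha=\beta$ is the required equation.

*Step 2: $v(X)=v(B_T)$.* Replace the sections in the intersection, one at a time, by the corresponding projections. One replacement changes $A=A_0\cap S$ into $A^+=A_0\cap\mathrm{pr}_i R$, where $S$ is a section of $R$ at $i$.

Suppose $\xi\in v(A^+)\setminus v(A)$. Take an obstacle $L$ for $A$ and a port $\alpha\in L$. Let $I$ consist of the elements of $A_0$ that agree with $\xi$ on $L\setminus\{\alpha\}$. Then $I\cap S$ is non-empty, and $\alpha\ne\xi_\alpha$ throughout it. Another section of $R$ at $i$ contains an element of $I$ with $\alpha=\xi_\alpha$.

So $\alpha$ makes $I$ a two-class channel. By Lemma 2.3(a), $R$ has a separating pattern on it. Lemma 3.1 makes $R$ an edge predicate, a contradiction.

Step 1, applied to $B_T$, gives $\chi\in v(B_T)$. Step 2 completes the proof. □

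### 3.3 THE REMAINDER IS BOUNDED

For a finite structure $A$, call homomorphisms $g,h:A^2\to A$ *adjacent* if, for every $R$ and every $R$-tuple of $A^2$, applying $g$ at any set of positions and $h$ at the others gives an $R$-tuple of $A$. We use the following known result.

**Theorem 3.3** (Larose et al., 2007; Nešetřil and Tardif, 2000). *Suppose the two projections $A^2\to A$ are joined by a path of adjacent homomorphisms. Then there is a finite set of instances, called obstructions, such that an instance fails to map to $A$ exactly when some obstruction maps to it. The obstructions can be chosen to be trees. In particular, none of their tuples repeats an element.* □

Let $B'$ have the domain of $B$. For each $r$-ary $R$ and all $\xi_1,\dots,\xi_r\in\{0,1\}^P$, give it the relation

$$R_{\xi_1,\dots,\xi_r}=\{\bar a\in R: v(a_i)=\xi_i\text{ for all }i\}.$$

**Lemma 3.4.** *The structure $B'$ has a finite set of tree obstructions.*

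*Proof.* Let $V=\{(a,b):v(a)=v(b)\}$. Only pairs in $V$ occur in tuples of $B'^2$. Let $I\subseteq B^V$ consist of the maps $g$ that preserve these tuples and satisfy $v(g(a,b))=v(a)$. It contains both projections.

Classes of ports are definable, so $I$ and adjacency on $I$ are definable in $B$. Adjacency is reflexive and symmetric. A chain of $|I|$ adjacencies therefore defines the relation of lying in the same component.

If there were at least two components, we would have a channel. By Lemmas 2.3(c) and 3.1, an edge predicate would have a separating pattern on a subchannel. But an edge predicate sees only port values, and all members of $I$ have the same port values in each coordinate. All its fibres would be empty or full, a contradiction.

So the projections are connected in $I$. Values outside $V$ are unconstrained, and Theorem 3.3 applies. □

**Proof of Theorem 1.2.** Define a connectivity query $Q_c$ with the ports and edge predicates above. The edges of $L_T$ are the equations valid on $B_T$, reading $1$ as $s$ and $0$ as $t$. Let $Q_b$ be the UCQ obtained from the obstructions of $B'$ by erasing subscripts, and keeping those resulting instances that do not map to $B$. We show that $Q\equiv Q_c\vee Q_b$.

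Suppose $h:D\to B$ is a homomorphism. Then $Q_b$ is false in $D$. Colour the node $(c,\alpha)$ by $\alpha(h(c))$, colour $s$ by 1, and colour $t$ by 0. Every edge joins equal colours, so $Q_c$ is false too.

Conversely, suppose $Q$ is true and $Q_c$ is false in $D$. Colour the component of $s$ by 1 and everything else by 0. Each element $c$ receives a vector $\chi(c)$ that satisfies the equations of its type. Subscript the tuples of $D$ by these vectors. The result does not map to $B'$, so some tree obstruction $O$ maps to it, say by $g$. Let $O_0$ be $O$ without subscripts.

Suppose $O_0$ has a homomorphism to $B$. Modify it one element $y$ at a time, keeping all non-edge tuples satisfied. The non-edge tuples containing $y$ determine sections, whose intersection contains the current value of $y$. Their pairs $(R,i)$ belong to the type of $g(y)$. By Lemma 3.2, the intersection contains an element with port vector $\chi(g(y))$. Make it the new value of $y$.

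At the end, the edge tuples hold as well, because their ends have equal colours. We have mapped $O$ to $B'$, which is impossible. So $O_0$ is a disjunct of $Q_b$, and $Q_b$ is true in $D$. □

Undirected connectivity is decidable in logarithmic space (Reingold, 2008). Thus every query with a finite template that cannot be evaluated in logarithmic space is hard.

## 4 PATH QUERIES AND NETWORK DIVERSION

Now let $B$ be a majority template. We use the *Helly property*: non-empty definable subsets of $B$ that intersect pairwise have a common element. It follows by induction on the number of sets. Given at least three sets, omit each of the first three in turn, choose a common element of the rest, and apply the majority operation to the three chosen elements.

### 4.1 SPLITTING THE QUERY

Assume that $Q$ is not hard. From now on, consider only the ports that occur in edge predicates. A *mark* is a predicate that depends on exactly one position. We identify it with its non-empty section at that position.

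Fix a port $\alpha$. A section of a non-mark predicate is *foreign* to $\alpha$ if it meets both classes of $\alpha$. By Lemma 2.3(a), if one section of $R$ at $i$ is foreign, then so are all the non-empty ones.

The classes of a port $\beta\ne\alpha$ are foreign to $\alpha$. Otherwise Lemma 2.3(a) would give $\beta\in\{\alpha,1-\alpha\}$, and $1-\alpha$ is not a port. Together with Lemma 3.1(b), this shows that every non-empty section of a non-mark predicate is a class of $\alpha$ or is foreign to $\alpha$.

An *$\alpha$-chain* is a sequence of marks $A_1,\dots,A_m$ in which $A_1$ lies within a class of $\alpha$ and consecutive marks are disjoint.

**Lemma 4.1.** *Every mark in an $\alpha$-chain meets every section foreign to $\alpha$.*

*Proof.* Suppose not. Take a shortest chain whose last mark $A_m$ misses a foreign section, say of $R$ at $i$. Let $Z$ be the class containing $A_1$. By minimality:

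- $A_2,\dots,A_m$ meet both classes of $\alpha$;
- non-consecutive marks intersect;
- $A_1,\dots,A_{m-1}$ meet every foreign section.

Let $\varphi(x,\bar z)$ be the pattern of $R$ with $x$ at position $i$. A *tail* consists of $\varphi$, and possibly one further atom defining a section that meets both classes of $\alpha$ and each of $A_1,\dots,A_{m-1}$. Tail atoms have weight 1. For $\bar z=u$, let $\mu(u)\in\{0,1,2\}$ be the drop in the maximum satisfiable weight of the tail when we require $x\in A_m$.

*Claim: for every tail, $\mu$ is constant.* Let $K$ consist of the tail and the atoms $x\in A_j$, each of weight 2. By the Helly property, any satisfiable set of these atoms can be satisfied in $Z$, which gives (S1). It can be satisfied outside $Z$ exactly when it omits $A_1$.

Fix $u$. For $j\le m+1$, let $f_j$ be the maximum satisfiable weight using $A_j,\dots,A_m$ and the tail. Put $f_{m+2}=f_{m+1}-\mu(u)$. Then

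$$f_j=\max(f_{j+1},\,2+f_{j+2})\qquad(j\le m).$$

Consequently $f_j-f_{j+1}=2-(f_{j+1}-f_{j+2})$, and all these differences lie between 0 and 2. So $d(u)=f_1-f_2$ equals $\mu(u)$ or $2-\mu(u)$, according to the parity of $m$. If $\mu$ were not constant, Lemma 2.1 would give a tie satisfying (S2), and hence a switch. The claim follows.

For the tail $\{\varphi\}$, we have $\mu(u)=1$ exactly when $\varphi[u]$ is non-empty and misses $A_m$. So **all** sections of $R$ at $i$ are non-empty and miss $A_m$. This conclusion holds for every shortest counterexample chain.

As $R$ is not a mark, these sections are not all equal. Choose two, $F$ and $F'$, with some $b\in F\setminus F'$. The sections containing $b$ intersect in $\{b\}$. By the Helly property one of them, $S$, misses $F'$. It meets $F$. It is not a class of $\alpha$, since $F'$ is foreign.

Suppose $S$ lies within a class of $\alpha$, or misses some $A_j$ with $j<m$. Then $S$ is not foreign, so it is a mark. Now $S$ alone, or $A_1,\dots,A_j,S$, is a counterexample chain of length at most $m$. Its last mark misses $F'$ but meets $F$, contrary to the conclusion above.

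Therefore $\varphi$ and $S$ form a tail. Its maximum satisfiable weight is 2 at $F$ and 1 at $F'$. Under the requirement $x\in A_m$, the atom $\varphi$ always fails, so the maximum is independent of $u$. This contradicts the claim. □

**Proof of Theorem 1.3(a).** We show that $Q$, which we have assumed not to be hard, splits.

Let $\mathcal M_\alpha$ be the set of marks that occur in $\alpha$-chains. It is a union of components of the graph that joins disjoint marks. By Lemma 4.1, its members meet both classes of every other port. So the sets $\mathcal M_\alpha$ are pairwise disjoint.

Let $\sigma_1$ consist of these marks and the edge predicates, and let $\sigma_2$ contain the other predicates. Define a simple connectivity query $Q_1$ on $\sigma_1$ as follows. A mark in $\mathcal M_\alpha$ has port $\alpha$. It is a source if it lies within $\alpha^{-1}(1)$, and a sink if it lies within $\alpha^{-1}(0)$. Disjoint marks conflict.

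Let $Q_2$ be $Q$ applied to the $\sigma_2$-part of the instance. Without edge tuples, the query $Q_c$ of Section 3 is true exactly when the graph $L_T$ of a single element connects $s$ to $t$. That condition is a UCQ. Since $Q\equiv Q_c\vee Q_b$, the query $Q_2$ is bounded.

Clearly $Q_1\vee Q_2$ implies $Q$. Suppose both are false in $D$. Colour the nodes connected to a source by 1, and the others by 0. Take a homomorphism $h_2$ from the $\sigma_2$-part to $B$, extended arbitrarily to the remaining elements. For each element $c$, consider these subsets of $B$:

1. for each port $\alpha$, the class given by the colour of $(c,\alpha)$;
2. the $\sigma_1$-marks that sit on nodes of $c$;
3. all sections of $\sigma_2$-predicates that contain $h_2(c)$.

Any two sets from the first two groups intersect. For the same port, this holds because $Q_1$ is false. For different ports, it follows from foreignness, Lemma 4.1 and the definition of $\mathcal M_\alpha$.

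The sets in the third group share $h_2(c)$. Each of them is $B$ itself, a mark outside $\sigma_1$, or a section foreign to every port. In each case it meets every set in the first two groups.

By the Helly property, all these sets have a common element $h(c)$. The map $h$ satisfies the $\sigma_1$-tuples. It also satisfies the $\sigma_2$-tuples, as we see by replacing $h_2$ with $h$ one position at a time. So $Q$ is false in $D$. □

### 4.2 QUERIES THAT SPLIT

**Proof of Theorem 1.3(b).** *From ND to responsibility.* As $Q$ is unbounded, so is $Q_1$. It therefore has a minimal model $W$ that is a source-to-sink path with at least one edge. Let $\alpha$ be the port of its source, and let $R$ be the predicate of its first edge.

Given an ND instance, create a node of port $\alpha$ for each vertex. Represent each edge by two $R$-tuples that meet in a new node, one endogenous and one exogenous. Put an exogenous source on the node for $s$. Attach to the node for $t$ an exogenous copy of the path of $W$, with its sink. Give each of these nodes its own element, and fill unused positions with fresh elements.

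There are no conflicts, and $Q_2$ is false. Contingency sets for the endogenous tuple representing $e$ are exactly the solutions of the ND instance.

*From responsibility to ND.* Let $D_1,D_2$ be the parts of $D$ over the two schemas. For $\tau\in D_i$,

$$\mathit{cont}_Q(D,\tau)=\mathit{cont}_{Q_i}(D_i,\tau)+\mathit{res}_{Q_{3-i}}(D_{3-i}).$$

A reduct of $B$ is a template for $Q_2$. By Lemma 1.1, the oracle for $Q_2$ supplies both of its quantities. It remains to treat $Q_1$.

For a node $\nu$, let $a_\nu(1)$ be the least cost of deleting mark tuples on $\nu$ so that no conflict and no sink remains. Define $a_\nu(0)$ likewise, with sources in place of sinks. These values, possibly infinite, are found by trying all sets of mark predicates. If both are infinite at some node, no deletion makes $Q_1$ false. Otherwise put $a=\sum_\nu\min(a_\nu(0),a_\nu(1))$.

Form an undirected graph $G$ from the nodes, the edge tuples and two new vertices $s,t$. Exogenous edges have infinite weight. Add *auxiliary* edges as follows.

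- If $a_\nu(0)>a_\nu(1)$, join $s$ to $\nu$ with weight $a_\nu(0)-a_\nu(1)$. In this case every deletion attaining $a_\nu(1)$ leaves a source on $\nu$.
- If $a_\nu(1)>a_\nu(0)$, join $\nu$ to $t$ with weight $a_\nu(1)-a_\nu(0)$. In this case every deletion attaining $a_\nu(0)$ leaves a sink on $\nu$.

Colour the nodes by 0 and 1, with $s$ coloured 1 and $t$ coloured 0. Consider the cheapest deletion that leaves no conflict, no source of colour 0, no sink of colour 1, and no edge between different colours. It costs $a$ plus the weight of the corresponding cut of $G$. Hence resilience is a minimum cut computation.

We compute $\mathit{cont}$ through (1). Minimal models consisting of two conflicting marks can be enumerated. Every other minimal model is a path with one source tuple and one sink tuple. Enumerate these two tuples, requiring one of them to be $\tau$ if $\tau$ is a mark. Make them exogenous, unless they equal $\tau$, and build $a$ and $G$ for $D_1\setminus\{\tau\}$.

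Add an edge $e_\tau$ for $\tau$. If $\tau$ is a source or a sink, this edge joins its node to $s$ or $t$, respectively. We claim that $a$ plus the ND optimum for $e_\tau$ is always an upper bound on $\mathit{cont}$, and is exact for the right guess.

Take an ND solution. Delete it and $e_\tau$, and colour the component of $s$ by 1 and the rest by 0. In the database, delete the solution's edge tuples, and at each node make an optimal deletion for its colour. This costs at most $a$ plus the solution's weight. Without $\tau$, the query $Q_1$ is now false.

The ND solution leaves an $s$–$t$ path through $e_\tau$. If this path begins with an auxiliary edge, its first node has colour 1 and retains a source. If it ends with one, its last node has colour 0 and retains a sink. So $Q_1$ is true with $\tau$, and we have a contingency set.

Conversely, take a contingency set $\Gamma$ that leaves a path model with the guessed ends. In $D_1\setminus(\Gamma\cup\{\tau\})$, colour the nodes connected to a source by 1 and the rest by 0. Delete the edges of $G$, other than $e_\tau$, that join different colours. Their weight is at most that of $\Gamma$, minus $a$.

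The edges of the path survive. Each guessed end other than $\tau$ is exogenous, and so has an auxiliary edge of infinite weight, which also survives. Thus $s$ and $t$ remain connected, and only through $e_\tau$.

None of these reductions changes the weights of tuples, so they apply to both versions of the problem. □

### 4.3 THE TRICHOTOMY

Weighted resilience is the valued constraint problem that charges for violating relations of $B$. Exogenous tuples can be given large weights. By Thapper and Živný (2016), this problem is in polynomial time if the 0/1 cost functions of the core admit a binary symmetric fractional polymorphism, and is NP-hard otherwise (see Bodirsky et al., 2024). The condition is decidable by linear programming. We call $Q$ *resilience-tractable* if it holds.

**Theorem 4.2.** *Let $Q$ be a Boolean Datalog query with a majority template, for instance a Boolean 2RPQ.*

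*(a) If $Q$ is resilience-tractable and bounded, then $\mathcal{RDP}^w(Q)$ is in polynomial time.*

*(b) If $Q$ is resilience-tractable, is unbounded and splits, then $\mathcal{RDP}^w(Q)$ is equivalent to ND under polynomial-time Turing reductions.*

*(c) Otherwise, $\mathcal{RDP}^w(Q)$ is NP-complete.*

*Given the template, one can decide which case applies.*

*Proof.* A bounded query has polynomially many minimal models within $D$. So (a) follows from (1).

In case (b), resilience for $Q_2$ is a special case of resilience for $Q$. By (1), $\mathcal{RDP}^w(Q_2)$ is in polynomial time, and Theorem 1.3(b) applies. Case (c) follows from Lemma 1.1 and Theorem 1.3(a).

Boundedness is decidable from a finite template (Larose et al., 2007). To decide splitting, enumerate the partitions of the schema, and the simple connectivity queries $Q_1$ on the first part. At most two ports per predicate are needed. The query $Q_2$ must be the restriction of $Q$ to the second part, and we test it for boundedness.

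Example 1.1 gives a template for $Q_1$. Expand it, and the reduct of $B$ for $Q_2$, by full relations for the missing predicates. Their product is a template for $Q_1\vee Q_2$. This disjunction is equivalent to $Q$ exactly when the product is homomorphically equivalent to $B$. □

**Corollary 4.3.** *For every unbounded Boolean one-way regular path query $Q$, the unweighted problem $\mathcal{RDP}(Q)$, with exogenous tuples allowed, is NP-complete.*

*Proof.* Suppose $Q$ splits. Apply the first construction of Section 4.2 to a graph consisting of one $s$–$t$ edge. The result is a minimal model of $Q$ that is a tree, and in which two tuples share an element in the same position. But a minimal tree model of a one-way query is a directed path. So $Q$ does not split, and Theorem 1.3(a) applies. □

**Example 4.1.** The query $a\,r^*\,b$ has NP-complete responsibility by Corollary 4.3. The query $a\,(r+r^-)^*\,b$ is a simple connectivity query, with source $a$, sink $b$ and edge predicate $r$. Its responsibility problem is equivalent to ND.

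Now add a non-recursive alternative, obtaining $a\,(r+r^-)^*\,b+c\,a$. Suppose this query splits. Its long minimal models $a\,r^k\,b$ force $r$ to be an edge predicate, and $a$ to be a mark at its second position. The first argument of an $a$-tuple would then be irrelevant, which the model $c\,a$ refutes. Hence responsibility is NP-complete, even with unit weights. □

## 5 CONCLUSIONS

For Datalog queries with a finite template, and with exogenous tuples allowed, undirected connectivity is the only kind of recursion for which weighted responsibility can escape NP-hardness. On schemas without unary predicates, the same is true of unweighted responsibility. For majority templates, Theorem 4.2 completes the weighted classification, up to the complexity of the single problem ND.

Three limits should be noted. First, Theorem 1.2 gives a sufficient condition for hardness, and Example 4.1 shows that some of the queries it leaves out are hard too. Second, an unweighted trichotomy would also require a classification of the bounded part $Q_2$. Third, guarded programs with intensional predicates of higher arity, or with cyclic rule bodies, need not have finite templates, and our results cover them only when they do.
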